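# A Short Proof and a Correction of Obuchowska's Existence Results for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the complementarity problem for a continuous mapping whose components are convex on a convex set obtained by removing a compact set from the nonnegative orthant. Obuchowska [9, Theorems 2.2 and 2.3] gave two tests for the nonexistence of an exceptional family of elements, and hence for solvability. We prove the first test in full, using only one convexity inequality and Brouwer's theorem. The second test is false as printed: an unsolvable convex quadratic problem in the plane passes it. Our argument proves it once its limits along rays are replaced by limits along sequences. We deduce the printed version for components of at most linear growth, which include all affine functions, and show that no superlinear growth bound suffices.

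**Key words:** Complementarity problem; Exceptional family of elements; Cone of recession; Linear growth

## 1. Introduction

Optimality conditions and many equilibrium models lead to the nonlinear complementarity problem

$$NCP(f):\quad\text{find } x\geq 0 \text{ such that } f(x)\geq 0 \text{ and } \langle x,f(x)\rangle=0,$$

where $f:\mathbb R^n_+\to\mathbb R^n$ is continuous. A solution need not exist, and existence is usually established by controlling $f$ at infinity. Conditions of this kind are due to Eaves [1], Karamardian [8], Gowda and Pang [4], and Flores-Bazán and López [2], among many others.

Smith [11] and Isac, Bulavski and Kalashnikov [6] showed that an unsolvable problem has an unbounded "exceptional family of elements". Isac and Obuchowska [7] identified classes of mappings which have no such family. Obuchowska [9] then gave tests for convex components in terms of their cones of recession. We take Theorems 2.2 and 2.3 of [9], on which the algorithm of that paper is built, as its main result.

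Theorem 2.3 of [9] cannot be proved at its printed strength, because both of its conclusions fail in Example 4.1 below. We prove Theorem 2.2 of [9] in full, and we prove two corrected forms of Theorem 2.3. One retains the whole class of functions and strengthens the limit condition. The other retains the limit condition and assumes at most linear growth.

The ideas of fixing the support of an exceptional sequence and eliminating its multipliers come from [9]. Passing to normalized limits is standard in asymptotic analysis [2, 4]. The simplification is that one inequality and one subsequence replace Lemma 2.4, Corollary 2.2 and the two separate proofs in [9]. We use no result of [9] and no degree theory. Apart from elementary convexity, we need only Brouwer's theorem: a continuous mapping of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

Section 2 contains the main proof, and Section 3 treats linear growth. The counterexamples are in Section 4, and the last section has some closing remarks.

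Throughout, $e_j$ is the $j$-th unit vector and $\|x\|=\sum_i|x_i|$. Inequalities and maxima of vectors are taken coordinatewise.

## 2. Exceptional Family of Elements for Convex Functions

**DEFINITION 2.1.** [6]. A family $\{x^r\}_{r>0}\subset\mathbb R^n_+$ with $\|x^r\|\to\infty$ as $r\to\infty$ is an *exceptional family of elements* (EFE) for $f$ if there are numbers $\mu_r>0$ such that

$$f_i(x^r)=-\mu_r x_i^r\ \text{ if } x_i^r>0,\qquad f_i(x^r)\geq 0\ \text{ if } x_i^r=0. \tag{1}$$

The following alternative is known. We prove it by the radial retraction familiar from the Leray–Schauder principle, whose use in this context goes back at least to Isac [5].

**LEMMA 2.1.** [6, 11]. *If $f:\mathbb R^n_+\to\mathbb R^n$ is continuous and $NCP(f)$ has no solution, then $f$ has an EFE.*

*Proof.* Fix $r>0$, and put $p(x)=\max\{x-f(x),0\}$ and $m(x)=\max\{1,\|p(x)\|/r\}$. The continuous mapping $p/m$ sends $\{x\geq0:\|x\|\leq r\}$ into itself, so it has a fixed point $x^r$. With $\mu_r=m(x^r)-1\geq0$ we have $p(x^r)=(1+\mu_r)x^r$, which in coordinates is (1). If $\mu_r=0$, then $x^r$ solves $NCP(f)$. Hence $\mu_r>0$, and so $\|x^r\|=r$. □

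From now on we work under the standing assumptions of [9]:

*The mapping $f$ is continuous, $D$ is a compact set (possibly empty), $C=\mathbb R^n_+\setminus D$ is convex, and each $f_i$ is convex on $C$.*

The set $C$ contains every $x\geq0$ of sufficiently large norm. Being convex, it therefore contains $z+ty$ whenever $z\in C$, $y\geq0$ and $t\geq0$. For a function $h$ convex on $C$, the nonnegative directions of recession form the set

$$0^+h=\{y\geq0,\ y\neq0:\ h(z+ty)\leq h(z)\ \text{ for all } z\in C,\ t\geq0\}.$$

For $y\geq 0$, $y\ne0$, put $h^\infty(y)=\lim_{t\to\infty}h(ty)/t$. By convexity this limit exists in $(-\infty,+\infty]$, and it is finite if $y\in0^+h$.

The tests of [9] use the sets

$$I_0=\{j:\ 0^+f_j\neq\emptyset,\ \ f_j(z)<0\text{ for some }z\in C\},$$

$$I_1=\{(j,k):\ j\neq k,\ \ 0^+f_j\cap0^+f_k\neq\emptyset,\ \ \max\{f_j(z),f_k(z)\}<0\text{ for some }z\in C\}.$$

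Both indices of a pair in $I_1$ belong to $I_0$. The tests also use the following condition, which is relation (2) of [9].

**(A$_j$)** We have $e_j\in0^+f_j$, and $f_j(te_j)<0$ for some $te_j\in C$. Moreover, if $i\neq j$ and $e_j\in0^+f_i$, then $f_i(te_j)\geq0$ for all $te_j\in C$.

The range of the last quantifier is left implicit in [9]. Example 4.3 explains why it must be restricted to $C$.

Call $(y,j,k)$ *admissible* if $(j,k)\in I_1$, $y\in0^+f_j\cap0^+f_k$ and $(y_j,y_k)\neq0$. Write

$$Q_{jk}(t,y)=\frac{y_jf_k(ty)-y_kf_j(ty)}{t}.$$

We define two sets of directions.

- $Y$ consists of those $y$ for which some admissible triple $(y,j,k)$ satisfies $Q_{jk}(t,y)\to0$ as $t\to\infty$, that is, $y_jf_k^\infty(y)=y_kf_j^\infty(y)$. This is the set $Y_{I_1}$ of [9].
- $Y^*$ consists of those $y$ for which some admissible triple $(y,j,k)$ satisfies $Q_{jk}(t_r,y^r)\to0$ for some sequences $t_r\to\infty$ and $y^r\to y$ with $y^r\geq0$.

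Clearly $Y\subset Y^*$. Theorems 2.2 and 2.3 of [9] both assume that $I_0\neq\emptyset$ and that (A$_j$) fails for all $j\in I_0$. The first adds that $I_1=\emptyset$, and the second adds that $I_1\neq\emptyset$ and $Y=\emptyset$. Both conclude that $f$ has no EFE and that $NCP(f)$ is solvable.

Our only tool is a standard inequality from the theory of recession functions (cf. [10, Section 8]).

**LEMMA 2.2.** *Let $h$ be continuous and convex on $C$. Let $t_r\to\infty$ and $y^r\to y\neq0$, with $y^r\geq0$. Then*

$$h(z+ty)\leq h(z)+t\,\liminf_{r\to\infty}\frac{h(t_ry^r)}{t_r}\qquad\text{for all } z\in C,\ t>0. \tag{2}$$

*Proof.* For large $r$ we have $t_ry^r\in C$ and $t/t_r<1$, so

$$h\Big(\big(1-\tfrac{t}{t_r}\big)z+ty^r\Big)\leq\big(1-\tfrac{t}{t_r}\big)h(z)+t\,\frac{h(t_ry^r)}{t_r}.$$

Let $r\to\infty$. □

**THEOREM 2.1.** *Under the standing assumptions, suppose that (A$_j$) fails for every $j\in I_0$ and that $Y^*=\emptyset$. Then $f$ has no EFE, and $NCP(f)$ has a solution.*

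*Proof.* By Lemma 2.1 it suffices to exclude an EFE. Suppose that one exists. Choose from it a sequence $x^r=t_ry^r\in C$, with $t_r=\|x^r\|\to\infty$, such that $y^r$ converges to some $y$ and the support $S=\{i:x_i^r>0\}$ does not depend on $r$. Since $\|y\|=1$, there is $j\in S$ with $y_j>0$.

For $i\in S$ we have $f_i(x^r)<0$ by (1), so $y\in0^+f_i$ by (2). In particular $j\in I_0$.

Suppose first that $S=\{j\}$. Then $y=e_j$ and $x^r=t_re_j$, so the first sentence of (A$_j$) holds. If $i\neq j$, $e_j\in0^+f_i$ and $te_j\in C$, we choose $r$ with $t_r\geq t$ and obtain $f_i(te_j)\geq f_i(x^r)\geq0$. Thus (A$_j$) holds, a contradiction.

Hence $S$ contains some $k\neq j$. The direction $y$ and any of the points $x^r$ show that $(j,k)\in I_1$, so $(y,j,k)$ is admissible. By (1),

$$Q_{jk}(t_r,y^r)=-\mu_ry_j^ry_k^r+\mu_ry_k^ry_j^r=0\qquad\text{for all } r.$$

Thus $y\in Y^*$, again a contradiction. □

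**COROLLARY 2.1.** [9, Theorem 2.2]. *Under the standing assumptions, if (A$_j$) fails for every $j\in I_0$ and $I_1=\emptyset$, then $f$ has no EFE, and $NCP(f)$ has a solution.*

*Proof.* There are no admissible triples, so $Y^*=\emptyset$. □

## 3. Functions of Linear Growth and the Linear Problem

We say that $h$ has *at most linear growth* if there is a constant $L$ such that $h(x)\leq L\|x\|$ for all $x\geq0$ of sufficiently large norm. For such functions, limits along sequences agree with limits along rays. The proof adapts the argument of Gale, Klee and Rockafellar [3] for the upper semicontinuity of convex functions on polytopes.

**LEMMA 3.1.** *If the function $h$ in Lemma 2.2 has at most linear growth, then $h(t_ry^r)/t_r\to h^\infty(y)$, and this limit is finite.*

*Proof.* We have $-\infty<h^\infty(y)\leq L\|y\|$. In (2) take for $z$ a large multiple of $y$, divide by $t$ and let $t\to\infty$. This gives $h^\infty(y)\leq\liminf_r h(t_ry^r)/t_r$.

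For the opposite bound, fix $0<\varepsilon<1$ and define $w^r$ by $y^r=(1-\varepsilon)y+\varepsilon w^r$. Then $w^r\to y$. Also $w^r\geq0$ for large $r$: if $y_i>0$ this follows from $w_i^r\to y_i$, and if $y_i=0$ then $w_i^r=y_i^r/\varepsilon\geq0$. For large $r$, therefore, $t_ry$ and $t_rw^r$ lie in $C$, and convexity gives

$$\frac{h(t_ry^r)}{t_r}\leq(1-\varepsilon)\frac{h(t_ry)}{t_r}+\varepsilon L\|w^r\|.$$

Let $r\to\infty$ and then $\varepsilon\to0$. □

**THEOREM 3.1.** *Under the standing assumptions, suppose that (A$_j$) fails for every $j\in I_0$ and that $Y=\emptyset$. Suppose also that $f_j$ and $f_k$ have at most linear growth whenever $(j,k)\in I_1$. Then $f$ has no EFE, and $NCP(f)$ has a solution.*

*Proof.* Let $(y,j,k)$ be admissible, $t_r\to\infty$ and $0\leq y^r\to y$. By Lemma 3.1,

$$Q_{jk}(t_r,y^r)\to y_jf_k^\infty(y)-y_kf_j^\infty(y).$$

Hence $Y^*=Y=\emptyset$, and Theorem 2.1 applies. □

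For affine functions $f_i(x)=a_i^Tx-b_i$, with $D=\emptyset$, the growth assumption holds automatically and $f_i^\infty(y)=a_i^Ty$. We thus obtain the solvability tests in Steps 1 and 2 of Algorithm A of [9].

**COROLLARY 3.1.** *Let $f_i(x)=a_i^Tx-b_i$ for all $i$, and suppose that (A$_j$) fails for every $j\in I_0$. Suppose that for no $(j,k)\in I_1$ is there $y\geq0$ with*

$$a_j^Ty\leq0,\qquad a_k^Ty\leq0,\qquad (y_j,y_k)\neq0,\qquad y_j\,a_k^Ty=y_k\,a_j^Ty.$$

*Then $f$ has no EFE, and the linear complementarity problem has a solution.*

## 4. Examples

**EXAMPLE 4.1** (Theorem 2.3 of [9] is false as printed). Let $\varphi:\mathbb R\to\mathbb R$ be convex, with $\varphi(0)=0$ and $\varphi(u)/|u|\to\infty$ as $|u|\to\infty$. For instance, one may take $\varphi(u)=u^2$. Let $n=2$, $D=\emptyset$ and

$$f_1(x)=\varphi(x_1-x_2)-x_2-1,\qquad f_2(x)=2\big(\varphi(x_1-x_2)-x_1-1\big).$$

Both functions are convex on the whole plane.

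*The hypotheses hold.* Both functions decrease in the direction $(1,1)$ and tend to $+\infty$ along every other nonnegative direction. Hence $0^+f_1=0^+f_2=\{(c,c):c>0\}$, and both (A$_1$) and (A$_2$) fail. Since $f(0)=(-1,-2)$, we have $I_0=\{1,2\}$ and $I_1=\{(1,2),(2,1)\}$. For $y=(c,c)$ with $c>0$,

$$y_1f_2^\infty(y)=-2c^2\neq-c^2=y_2f_1^\infty(y).$$

Thus $Y=\emptyset$.

*The conclusions fail.* Suppose that $x$ solves $NCP(f)$, and note that $f_1(x)-\frac12f_2(x)=x_1-x_2$.

- If $x_1>x_2$, then $x_1>0$, so $f_1(x)=0$ and $f_2(x)<0$.
- If $x_2>x_1$, then $x_2>0$, so $f_2(x)=0$ and $f_1(x)<0$.
- If $x_1=x_2$, then $f_1(x)=-x_2-1<0$.

Each case contradicts $f(x)\geq0$. So there is no solution, and by Lemma 2.1 there is an EFE.

The proof in [9] breaks down when its equation (14) is compared with its inequality (13). That step identifies a limit along a sequence with the limit along the limiting ray. To see that these can differ, take $\varphi(u)=u^2$, $t_r=r^2$ and $y^r=(1+1/r,\,1)$. Then $f_1(t_ry^r)/t_r=-1/r^2\to0$, whereas $f_1^\infty(1,1)=-1$.

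**EXAMPLE 4.2** (The growth bound in Theorem 3.1 is sharp). Let $\omega$ be any function with $\omega(t)/t\to\infty$ as $t\to\infty$. Choose $0<c_1<c_2<\cdots$, tending to infinity, such that $\omega(t)\geq2mt$ for $t\geq c_m$. The function

$$\varphi(u)=\sum_{m\geq1}\max\{|u|-c_m,0\}$$

meets the requirements of Example 4.1. If $x\geq0$ and $c_m\leq\|x\|<c_{m+1}$, then $\varphi(x_1-x_2)\leq m\|x\|$, so $f_i(x)\leq2m\|x\|\leq\omega(\|x\|)$ for $i=1,2$. Thus Theorem 3.1 becomes false if $L\|x\|$ is replaced by $\omega(\|x\|)$.

**EXAMPLE 4.3** (The quantifier in (A$_j$)). Let $n=2$, $D=\{x:\|x\|\leq1\}$ and $f(x)=(-1,\ \min\{\|x\|-1,0\})$. Then $I_0=\{1\}$, $I_1=\emptyset$, and $NCP(f)$ has no solution. If the last quantifier in (A$_1$) also ranged over points of $D$, that condition would fail because $f_2(0)<0$, and Theorem 2.2 of [9] would be false. When $D=\emptyset$ the question does not arise.

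## 5. Final Remarks

The proof of Theorem 2.1 applies to every $k\in S\setminus\{j\}$ with the same direction $y$. Tests involving larger sets of indices, as proposed in [9, Section 3], can therefore be approached in the same way. We have not examined Step 3 of the algorithm in [9], nor the results of that paper on the implicit complementarity problem.

For components of faster than linear growth, Theorem 2.1 remains valid, but $Y^*$ may be strictly larger than $Y$. It would be useful to have a finite procedure for deciding whether $Y^*$ is empty that is practical for convex quadratic components.
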